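\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[ruled,algo2e]{algorithm2e}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed \par\smallskip\noindent}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1.}}{\qed \par\smallskip\noindent}

\newcommand{\Ind}[1]{\mathbb{I}\left\{{#1}\right\}}
\newcommand{\alg}{\textsc{Ordo}}
\newcommand{\shazoo}{\textsc{Shazoo}}
\newcommand{\treeopt}{\textsc{TreeOpt}}
\newcommand{\wta}{\textsc{wta}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scL}{\mathcal{L}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Give Each Cut Edge a Line:\\ Optimal Prediction on Weighted Trees}
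\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The node labels of an unweighted tree can be predicted online, and efficiently, with a number of mistakes that is optimal up to a constant factor. On weighted trees the best known guarantee, that of the \shazoo\ algorithm, is a logarithmic factor away from the known lower bound. We close this gap by improving both bounds. Our algorithm, \alg, is deterministic, has no parameters, and takes polylogarithmic time per prediction. On every weighted tree and every labeling, it makes at most $22$ times the optimal worst-case number of mistakes of a deterministic learner that is told the weighted cutsize, or even the weights of all cut edges. The factor tends to $1$ as the optimal number of mistakes per cut edge grows, and the second-order term of our bound cannot be improved in general. The bound holds for any number of classes and in the presence of label noise. We also show that \shazoo\ does lose a factor $\Omega(\log n)$ on some $n$-node trees, and that a factor $\scO(\log n)$ is attainable in polynomial time on every weighted graph.
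\end{abstract}

\section{Introduction}
In online node classification, a learner is given a graph whose edge weights express similarity between data items, and has to guess the labels of the nodes in an order chosen by an adversary. The task should be easy when the edges joining differently labeled nodes have small total weight. Trees have a central place in this problem, since several of the most scalable methods for general graphs predict on a spanning tree \cite{HLP08,CGV09,CGVZ13}.

For unweighted trees, the \treeopt\ algorithm of Cesa-Bianchi, Gentile and Vitale~\cite{CGV09} is optimal up to a constant factor, and so is the later algorithm of Herbster, Pasteris and Ghosh~\cite{HPG15}. For weighted lines, \wta~\cite{CGVZ13} is optimal up to a logarithmic factor. The work closest to ours is that of Vitale, Cesa-Bianchi, Gentile and Zappella~\cite{VCGZ}, which deals with arbitrary weighted trees. Let $\Phi^W$ be the weighted cutsize of the labeling, and let $\xi(M)$ be the largest number of edges that fit within total weight $M$. They show that a cutsize budget $M$ forces $\xi(M)/2$ mistakes in expectation. Their main theorem bounds the mistakes of their algorithm \shazoo\ by a constant times
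\begin{equation}\label{eq:shazoo}
\sum_{L\in\scL}\min\Bigl\{|L|,\,1+\bigl\lfloor\log\bigl(1+\Phi^WR^W_L\bigr)\bigr\rfloor\Bigr\}~,
\end{equation}
where $\scL$ is some set of $\scO\bigl(\xi(\Phi^W)\bigr)$ edge-disjoint paths, each with a constant label, and $R_L^W$ is the resistance of $L$. The two bounds are a logarithmic factor apart. To our knowledge, later work has neither determined the optimal number of mistakes on a given weighted tree nor produced an efficient algorithm attaining it.

We do both, and it turns out that neither of the two earlier bounds is tight. We assign to each cut edge an integer \emph{level}, which is the depth of a binary search that the adversary can afford for the price of that edge. If the labeling has $\Phi\ge1$ cut edges and their levels add up to $\Psi$, then more than $\max\{\Phi,\Psi\}$ mistakes can be forced on any deterministic learner without increasing the weighted cutsize. Our algorithm \alg\ makes at most
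\[
\Psi+\scO\bigl(\Phi\log(2+\Psi/\Phi)\bigr)
\]
mistakes. It is therefore optimal up to a universal constant, on all weighted trees and for all cutsize budgets at once. Moreover, the leading terms of the two bounds agree exactly, which goes beyond the constant-factor guarantees of \cite{CGV09,HPG15} even on unweighted trees. The name of the algorithm reflects the fact that it uses only the \emph{order} of the edge weights.

Two ideas are involved. In the lower bound, the cut edges compete for disjoint paths on which to run their binary searches, and an argument from fair division shows that all of them can be served. In the upper bound, we run a Bayesian predictor that is conditioned only on its past mistakes. It then pays only for the part of the tree spanned by these mistakes, and the definition of the levels limits the cost of this part.

The same algorithm handles any number of classes with the same bound, tolerates corrupted labels, and predicts all $n$ nodes in nearly linear time, whereas the online implementation of \shazoo\ is quadratic in the worst case. In the last section we show that our bound implies~(\ref{eq:shazoo}), that \shazoo\ can make $\Omega(\log n)$ times more mistakes than necessary, and that an analogue of the guarantee of~\cite{VCGZ} holds on all weighted graphs. Our contribution is theoretical, and we report no experiments.

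\section{Preliminaries and basic notation}\label{s:prel}
Let $T=(V,E,W)$ be a tree with $n\ge2$ nodes and a weight $W_e>0$ on each edge $e$. A labeling is a vector $\by\in Y^V$, where $Y\supseteq\{-1,+1\}$ is a set of $q$ labels. It is \textbf{binary} if it uses only $\pm1$. The learner knows $T$ but not $\by$. At step $t=1,\dots,n$ it receives a new node $i_t$, outputs a prediction $\yhat_{i_t}$, and then sees $y_{i_t}$. Logarithms are in base $2$.

We keep the notation of~\cite{VCGZ}. A \textbf{$\phi$-edge} is an edge whose endpoints have different labels. We write $E^\phi(\by)$ for the set of $\phi$-edges, $\Phi(\by)$ for their number, and $\Phi^W(\by)$ for their total weight, omitting $\by$ when it is clear. Note that $\Phi\le\xi(\Phi^W)$. A \textbf{line} $L$ is a path of $T$, possibly a single node. It has $|L|$ nodes and resistance $R^W_L=\sum_{e\in L}1/W_e$, and it is \textbf{in-cluster} if it contains no $\phi$-edge.

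The \textbf{optimal mistake bound} of a class of binary labelings is the smallest worst-case number of mistakes of a deterministic learner, with unlimited computational power, that knows the class. It equals the Littlestone dimension of the class and is at most the logarithm of its cardinality~\cite{Lit88}. Every randomized learner can be forced to make at least half as many mistakes in expectation~\cite{BPS09}. We use two such benchmarks.
\begin{itemize}
\item $\OPT(M)$ is the optimal mistake bound of the binary labelings with $\Phi^W\le M$.
\item $\opt(\by)$ is the optimal mistake bound of the binary labelings \textbf{dominated} by $\by$. Here $\by'$ is dominated by $\by$ if there is an injection $\sigma:E^\phi(\by')\to E^\phi(\by)$ with $W_e\le W_{\sigma(e)}$ for all $e$.
\end{itemize}
The first is the quantity studied in~\cite{VCGZ}. The second corresponds to a learner that is given a separate budget for each $\phi$-edge. It is harder to compete with, since $\opt(\by)\le\OPT\bigl(\Phi^W(\by)\bigr)$.

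We root $T$ at an arbitrary node $v_0$. A \textbf{descending line} goes from a node, its top node, to a proper descendant of that node. Its first edge is its \textbf{top edge}. We shall use the following property twice.
\begin{itemize}
\item[($*$)] If two descending lines $L,L'$ share an edge, and the top edge of $L$ is at least as deep as that of $L'$, then $L'$ contains the top edge of $L$.
\end{itemize}
Indeed, both top edges lie on the path from the root to the shared edge.

\section{A sharp lower bound for weighted trees}\label{s:lower}
An adversary allowed to cut an edge $e$ may instead cut any edge that is no heavier. If $2^\ell-1$ such edges lie on one line, a binary search among them yields $\ell$ mistakes. When there are $K$ cut edges, however, they have to share the tree. This suggests the following definition.

For an integer $K\ge1$, the \textbf{level} $\ell_K(e)$ of an edge $e$ is the largest integer $\ell\ge1$ such that $T$ contains $K$ edge-disjoint descending lines, each having at least $2^\ell-1$ edges of weight at most $W_e$. If there is no such $\ell$, then $\ell_K(e)=0$. Levels are nonincreasing in $K$, and counting edges gives
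\begin{equation}\label{eq:levelmax}
\ell_K(e)\le\log\Bigl(1+\frac{n-1}{K}\Bigr)\le\log n~.
\end{equation}
We measure the complexity of a labeling by
\[
\Psi(\by)=\sum_{e\in E^\phi(\by)}\ell_{\Phi(\by)}(e)~.
\]
For example, on a star rooted at its center all levels are at most $1$. On a line with distinct weights, rooted at an endpoint, the $j$-th lightest edge has level $\bigl\lfloor\log(1+\lfloor j/K\rfloor)\bigr\rfloor$. The proofs of all theorems are in the appendix.

\begin{theorem}\label{th:lb}
For every weighted tree $T$ and every labeling $\by$,
\[
\OPT\bigl(\Phi^W(\by)\bigr)\ \ge\ \opt(\by)\ \ge\ 1+\max\bigl\{\Phi(\by),\Psi(\by)\bigr\}~.
\]
\end{theorem}
Cutting the $\xi(M)$ lightest edges gives $\OPT(M)\ge\xi(M)+1$, which is the lower bound of~\cite{VCGZ}. The new term is $\Psi$. Although each level is defined by its own family of lines, and the families of different edges may overlap, the adversary collects all the levels without loss.

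\section{The Ordo algorithm}\label{s:alg}
Let $T^+$ be obtained from $T$ by attaching to each node $i$ a new leaf, the \textbf{copy} of $i$, through a \textbf{pendant edge}. We think of the label $y_i$ as being observed at the copy, so that cutting a pendant edge accounts for a corrupted label.

A \textbf{sample} $S$ is a set of pairs $(i,x)\in V\times Y$ with distinct nodes $i$. Each pair $(i,x)$ puts the label $x$ on the copy of $i$. For a set $D$ of edges of $T^+$, consider the components of the forest $T^+-D$, and define the \textbf{score}
\[
s(D,S)=\begin{cases}
0&\text{if some component contains two different labels,}\\
2^{-c}&\text{otherwise,}
\end{cases}
\]
where $c$ is the number of components that contain a labeled copy.

We average the score over a random $D$. Let $a,b$ be integers with $0\le a\le\lceil\log n\rceil$ and $1\le b\le\log(2+\log n)$. Put $K=2^a$ and $\eta=2^{-b-4}$, and let
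\begin{equation}\label{eq:p}
p_e=\frac{\eta\,2^{-\ell_K(e)}}{(\ell_K(e)+1)(\ell_K(e)+2)}\quad\text{for $e\in E$,}\qquad p_e=\eta\quad\text{for $e$ pendant.}
\end{equation}
Let $Z_{a,b}(S)$ be the expectation of $s(D,S)$ when each edge $e$ belongs to $D$ independently with probability $p_e$. Finally, let
\[
Z(S)=\sum_{a,b}2^{-a-b-1}Z_{a,b}(S)~.
\]
\alg\ (Algorithm~\ref{alg:ordo}) stores the examples on which it was wrong, and predicts the label that would leave $Z$ largest.

\begin{algorithm2e}[h]
$S\leftarrow\emptyset$\\
\For{$t=1,\dots,n$}{
Predict a label $\yhat_{i_t}=x\in Y$ maximizing $Z\bigl(S\cup\{(i_t,x)\}\bigr)$\\
\If{$\yhat_{i_t}\ne y_{i_t}$}{$S\leftarrow S\cup\{(i_t,y_{i_t})\}$}
}
\caption{\alg}\label{alg:ordo}
\end{algorithm2e}

\begin{remark}
With two labels, $Z_{a,b}(S)$ is the probability of $S$ under an Ising model on $T^+$, written in the random-cluster form of~\cite{FK72}. Thus \alg\ is a Halving algorithm with a prior~\cite{Lit88,LW94}. Halving and Ising models have been used before in node prediction \cite{HLP08,CGV09,VCGZ,HPG15}. What is new is the prior~(\ref{eq:p}), built from the levels, together with its analysis under mistake-driven updates. The dependence of $p_e$ on the level follows Elias's universal codes~\cite{Eli75}. Keeping the factor $1/2$ per component when $q>2$, instead of the natural $1/q$, removes all dependence on $q$ from the mistake bound. For unweighted graphs, a bound $\scO(\Phi\log n)$ independent of $q$ was given in~\cite{FK08}.
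\end{remark}

\begin{remark}
If all examples were stored, the Bayesian analysis would charge about $\sum_ep_e$, summed over the whole tree, for the edges that are \emph{not} cut. This can be linear in $n$ even on a star. With $m$ stored examples, only the edges of $m$ lines are charged. A similar saving occurs in Blum's infinite attribute model~\cite{Blu92}. The general principle that a distribution giving probability above $2^{-m}$ to each realizable sample of size $m$ bounds the Littlestone dimension is contained in~\cite{AMSY}.
\end{remark}

\section{Mistake bound analysis and implementation}\label{s:ub}
Our main theorem compares the true labeling $\by$ with an arbitrary labeling $\bu$. Let $d(\bu,\by)$ be the number of nodes where they differ. The noise-free case is $\bu=\by$.

\begin{theorem}\label{th:ub}
Let $T$ be any weighted tree, let $\by,\bu\in Y^V$, and put $h=1+\Phi(\bu)+d(\bu,\by)$. For every order of presentation, the number $m$ of mistakes made by \alg\ on $(T,\by)$ satisfies
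\[
m\ \le\ \Psi(\bu)+3h\log\Bigl(2+\frac{\Psi(\bu)}{h}\Bigr)+16h~.
\]
\end{theorem}
Since $\log(2+x)\le1+x$ for $x\ge0$, we have in particular $m\le4\Psi(\bu)+19h$. Now let $\varepsilon(\delta)=3\delta\log(2+1/\delta)+16\delta$. This function is increasing, tends to $0$ with $\delta$, and satisfies $\varepsilon(1)<21$. Taking $\bu=\by$ and using Theorem~\ref{th:lb}, we obtain the following.

\begin{corollary}\label{cor:opt}
For every labeled weighted tree $(T,\by)$, the number $m$ of mistakes made by \alg\ satisfies
\[
m\ \le\ \Bigl(1+\varepsilon\Bigl(\frac{\Phi(\by)+1}{\opt(\by)}\Bigr)\Bigr)\opt(\by)\ \le\ 22\,\opt(\by)\ \le\ 22\,\OPT\bigl(\Phi^W(\by)\bigr)~.
\]
Moreover, for every $M\ge0$ and with universal constants,
\[
\OPT(M)=\Theta\Bigl(1+\max\bigl\{\Phi(\by)+\Psi(\by)\,:\,\Phi^W(\by)\le M\bigr\}\Bigr)~.
\]
\end{corollary}
The bound of Theorem~\ref{th:ub} is increasing in both $\Psi$ and $h$. Hence, on labelings with $\Phi^W\le M$, \alg\ makes at most $(1+\varepsilon(\delta))\OPT(M)$ mistakes, where $\delta=(\xi(M)+1)/\OPT(M)$. In other words, the ratio to the optimum tends to $1$ whenever the lower bound of~\cite{VCGZ} is off by an unbounded factor.

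With noise, the bound is $\scO\bigl(\opt(\bu)+d(\bu,\by)\bigr)$. The second term is necessary, because $d$ corruptions let the adversary choose $d$ labels freely. The logarithmic term in Theorem~\ref{th:ub} is necessary too, up to its constant.

\begin{theorem}\label{th:second}
Let $k\ge1$, and let $N$ be a power of two. There is a rooted weighted tree on which every deterministic algorithm can be forced to make at least
\[
\Psi(\by)+k\log\frac{\Psi(\by)}{2k}
\]
mistakes on a binary labeling $\by$ with $\Phi(\by)=k$ and $\Psi(\by)\ge kN$. When $k=1$, the number of mistakes is also at least $\opt(\by)+\log\opt(\by)-2$.
\end{theorem}

We now describe an implementation, counting arithmetic operations at unit cost. It has three parts.

\textbf{1. Compute the levels.}
Fix a threshold $\theta$ and an integer $r\ge1$. Call an edge light if its weight is at most $\theta$, and call a descending line rich if it has at least $r$ light edges. We build a set $X$ of edges in one bottom-up pass. For each child $j$ of a node $i$, let $c_{i,j}=c_j+\Ind{W_{(i,j)}\le\theta}$, and put $(i,j)$ in $X$ if $c_{i,j}=r$. Then let $c_i$ be the largest $c_{i,j}$ with $(i,j)\notin X$, or $0$ if there is none.

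By induction, $c_i<r$, and $c_i$ is the largest number of light edges on a path that goes down from $i$ and avoids $X$. So every rich line meets $X$. Conversely, each edge of $X$ is the top edge of a rich line containing no other edge of $X$, and these lines are edge-disjoint by~($*$). Hence $|X|$ is the maximum number of edge-disjoint rich lines. For each $K=2^a$ and each $1\le\ell\le\log n$, we take $r=2^\ell-1$ and find by binary search the least edge weight $\theta$, if any, for which $|X|\ge K$. These thresholds determine all levels, in total time $\scO(n\log^3n)$.

\textbf{2. Write $Z_{a,b}$ in sum-product form.}
Add a dummy state $\bot$ to $Y$. Let $\mu(x)=1/2$ for $x\in Y$ and $\mu(\bot)=1-q/2$, so that $\sum_x\mu(x)=1$. The value $\mu(\bot)$ may be negative, which does not affect the algebra. For a component of $T^+-D$, sum $\mu(x)$ over the states $x$ that agree with every label in the component. The result is $1$ if there are no labels, $1/2$ if there are labels and they are all equal, and $0$ otherwise. So $s(D,S)$ is the product of these sums. Charging the factor $\mu$ to the highest node of each component, and taking expectations edge by edge, we get
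\[
Z_{a,b}(S)=\mu^\top f_{v_0}~,\qquad f_i(x)=g_i(x)\prod_{j\text{ child of }i}\bigl(A_{(i,j)}f_j\bigr)(x)~.
\]
Here $A_e(x,x')=(1-p_e)\Ind{x=x'}+p_e\,\mu(x')$. The vector $g_i$ is given by $g_i(x)=(1-\eta)\Ind{x=z}+\eta/2$ if $(i,z)\in S$, and $g_i\equiv1$ if $i$ does not occur in $S$.

\textbf{3. Maintain the sum-product recursion.}
Dynamic versions of such recursions are well known \cite{DGKP96,HPV12}, and a simple one suffices here. Decompose $T$ into heavy paths~\cite{ST83}, so that each path to the root meets $\scO(\log n)$ of them. For each node $i$, keep in a balanced binary tree the entrywise product of $g_i$ and of the vectors $A_{(i,j)}f_j$ coming from children off its heavy path, and view this product as a diagonal matrix. The vector $f$ at the top of a heavy path is the alternating product of these diagonal matrices and the matrices $A_e$ along the path, applied to the all-ones vector. Keep this product in a balanced binary tree as well. A change of one $g_i$ then reaches the root after $\scO(\log^2n)$ multiplications of matrices of order $q+1$.

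Each step of \alg\ makes $\scO(q)$ such changes for each of the $\scO(\log n\log\log n)$ pairs $(a,b)$. After preprocessing in time $\scO(q^3n\log^3n)$, each step thus takes time $\scO(q^4\log^3n\log\log n)$ in the worst case.

\section{Comparisons and extension to graphs}\label{s:comp}
We first compare our bound with those of \shazoo\ and \wta.

\begin{theorem}\label{th:comp}
(i) Let $(T,\by)$ be a labeled weighted tree with $\Phi\ge1$. There is a set $\scL$ of at most $2\Phi$ edge-disjoint in-cluster lines such that
\[
\Psi\le\Phi+\sum_{L\in\scL}\log\Bigl(1+\min\bigl\{|L|,\,\Phi^WR^W_L\bigr\}\Bigr)~.
\]
Also, for every $E'\subseteq E\setminus E^\phi$, if $R$ is the sum of $1/W_e$ over $e\notin E^\phi\cup E'$, then
\[
\Psi\le\Phi+|E'|+\Phi\log\bigl(1+\Phi^WR/\Phi\bigr)~.
\]
(ii) For infinitely many $n$, there are a line graph with $n$ nodes and weights in $[1,\log n]$, a binary labeling, and an order of presentation on which \shazoo\ makes at least $\frac1{35}\OPT(\Phi^W)\log n$ mistakes.
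\end{theorem}
Adding $\Phi+1$ one-node lines to $\scL$, we see from part~(i) that \alg\ satisfies the bound~(\ref{eq:shazoo}), with at most $3\Phi+1$ lines in place of $\scO\bigl(\xi(\Phi^W)\bigr)$. The second inequality shows that \alg\ also satisfies the bound proved for \wta\ on trees in~\cite{CGVZ13}. Part~(ii) shows that no sharper analysis of \shazoo\ could give Corollary~\ref{cor:opt}.

Now let $G$ be any connected weighted graph, and define $\Phi^W$ and $\OPT(M)$ as for trees. A Gomory--Hu tree of $G$ is a weighted tree $\Gamma$ on the same nodes with the following property: removing any edge $(i,j)$ of $\Gamma$ splits the nodes into a minimum $i$--$j$ cut of $G$, and the weight of that cut is the weight of the edge. Such a tree can be found in polynomial time~\cite{GH61}. Let $\xi_\Gamma$ be the function $\xi$ of this tree.

\begin{theorem}\label{th:graph}
There is a deterministic polynomial-time algorithm that, on every connected weighted graph $G$ with $n$ nodes and every labeling $\by$, makes $\scO\bigl(\kappa\log(1+n/\kappa)\bigr)$ mistakes, where $\kappa=1+\xi_\Gamma\bigl(\Phi^W(\by)\bigr)$. Moreover, $\OPT\bigl(\Phi^W(\by)\bigr)\ge\kappa$.
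\end{theorem}
Thus optimality up to a logarithmic factor with respect to the weighted cutsize does not require the graph to be a tree. The near-optimality result for graphs in~\cite{CGVZ13} concerns a different parameter, the expected cutsize of a random spanning tree, and assumes that the graph is polynomially connected. Our proof uses tree packings instead of random spanning trees, in the manner of Karger's minimum cut algorithm~\cite{Kar00}. We do not know whether a constant factor is attainable in polynomial time on all graphs; the search for an optimal algorithm on general graphs was already proposed in~\cite{FK08}.

\appendix

\section*{Proof of Theorem~\ref{th:lb}}
Fix $\by$, and write $\ell(e)=\ell_{\Phi}(e)$ for its $\phi$-edges. We first give each $\phi$-edge a line of its own. The level is a logarithmic form of the maximin share used in fair division. The next lemma adapts to descending lines the argument by which Bouveret et al.~\cite{BCEIP17} obtain maximin share allocations on trees.

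\begin{lemma}\label{lm:alloc}
There are edge-disjoint descending lines $L_e$, one for each $\phi$-edge $e$ with $\ell(e)\ge1$, such that $L_e$ has at least $2^{\ell(e)}-1$ edges of weight at most $W_e$.
\end{lemma}
\begin{proof}
Each such $e$ starts with a list of $\Phi$ edge-disjoint descending lines witnessing its level. Repeat the following step. Among all lines in the lists of the edges not yet served, choose a line $L$ whose top edge is deepest. Assign $L$ to an unserved edge that lists it, and remove from the other lists all lines sharing an edge with $L$.

By~($*$), each removed line contains the top edge of $L$. The lines in a list are edge-disjoint, so each list loses at most one line per step. At most $\Phi$ edges have to be served, hence no list is exhausted before its owner is served.
\end{proof}

\begin{proofof}{Theorem~\ref{th:lb}}
The first inequality was noted in Section~\ref{s:prel}. Every binary labeling that is constant on each of the $\Phi+1$ components of $T-E^\phi$ is dominated by $\by$. Presenting one node per component, and contradicting each prediction, gives $\opt(\by)\ge\Phi+1$.

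Next, in each line $L_e$ of Lemma~\ref{lm:alloc}, mark exactly $2^{\ell(e)}-1$ edges of weight at most $W_e$. Consider the binary labelings obtained by choosing the label of the root, cutting at most one marked edge in each line, and cutting no other edge. Since $T$ is a tree, every such choice defines a labeling. Mapping the edge cut in $L_e$ to $e$ shows that this labeling is dominated by $\by$.

The adversary forces a mistake on the root, and then treats the lines in order of nondecreasing depth of their top nodes. When it reaches $L_e$, the label of the top node is already determined, because any line containing an edge between this node and the root has been treated. Let $r=2^{\ell(e)}-1$, and let $v_1,\dots,v_r$ be the lower endpoints of the marked edges of $L_e$, from top to bottom. Encode the choice for $L_e$ by $c\in\{1,\dots,r+1\}$, where $c\le r$ means that the $c$-th marked edge is cut, and $c=r+1$ means that none is. Then $v_j$ and the top node have different labels if and only if $c\le j$, whatever is chosen for later lines.

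The adversary keeps an interval of possible values of $c$, presents the node $v_j$ that splits it into two halves, and retains the half that contradicts the prediction. This fixes $c$ after $\ell(e)$ mistakes. No node is presented twice, since distinct edges have distinct lower endpoints. In total there are $1+\Psi(\by)$ mistakes, after which the remaining nodes are presented in any order.
\end{proofof}

\section*{Proof of Theorem~\ref{th:ub}}
We bound the final value of $Z(S)$ from above and from below. The upper bound says that each mistake halves $Z$. For the lower bound we consider the event that $D$ agrees with $\bu$ on the subtree spanned by the mistakes, and we use the levels to control the total mass $\sum p_e$ of that subtree.

\begin{lemma}\label{lm:halve}
If \alg\ has made $m$ mistakes and $S$ is its stored sample, then $Z(S)\le2^{-m}$.
\end{lemma}
\begin{proof}
Let $S$ be any sample and $i$ a node not occurring in it, and write $S_x=S\cup\{(i,x)\}$. We claim that for all $D$ and all labels $x\ne x'$,
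\[
s(D,S_x)+s(D,S_{x'})\le s(D,S)~.
\]
If $s(D,S)=0$, both terms on the left vanish. Otherwise, consider the component of the copy of $i$. If $S$ puts no label in it, both terms equal $s(D,S)/2$. If $S$ puts a label $z$ in it, then $s(D,S_x)=\Ind{x=z}s(D,S)$, and at most one of $x,x'$ equals $z$. This proves the claim.

By linearity, $Z(S_x)+Z(S_{x'})\le Z(S)$. On a mistake, the true label $x$ and the predicted label $x'$ satisfy $Z(S_x)\le Z(S_{x'})$, so $Z(S_x)\le Z(S)/2$. Finally, $Z(\emptyset)\le\sum_{a\ge0,\,b\ge1}2^{-a-b-1}=1$.
\end{proof}

For a sample $S$, let $E_S\subseteq E$ be the set of edges on the paths from the root to the nodes of $S$. Let $E_S^+$ consist of $E_S$ and the pendant edges of these nodes.

\begin{lemma}\label{lm:mass}
For every pair $(a,b)$ and every sample $S$ of size $m$,
\[
\sum_{e\in E_S^+}p_e\le\eta\,(3m+2K)~.
\]
\end{lemma}
\begin{proof}
Add the $m$ root paths one at a time. The new edges of each path, if there are any, form a descending line. Thus $E_S$ is partitioned into at most $m$ descending lines $P_1,P_2,\dots$

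Fix $\ell\ge0$. Let $Q_\ell=\{e\in E_S:\ell_K(e)=\ell\}$, and suppose it is nonempty. Let $e^*$ be a heaviest edge of $Q_\ell$, let $r=2^{\ell+1}-1$, and let $n_j$ be the number of edges of $Q_\ell$ in $P_j$. The line $P_j$ contains $\lfloor n_j/r\rfloor$ edge-disjoint descending lines with $r$ edges of $Q_\ell$ each, and these edges weigh at most $W_{e^*}$. Since $\ell_K(e^*)<\ell+1$, we must have $\sum_j\lfloor n_j/r\rfloor<K$. Therefore
\[
|Q_\ell|=\sum_jn_j\le r\sum_j\bigl(\lfloor n_j/r\rfloor+1\bigr)\le2^{\ell+1}(K+m)~.
\]
By~(\ref{eq:p}),
\[
\sum_{e\in E_S}p_e\le2\eta(K+m)\sum_{\ell\ge0}\frac1{(\ell+1)(\ell+2)}=2\eta(K+m)~.
\]
The pendant edges add $\eta m$.
\end{proof}

Label $T^+$ by giving $u_i$ to each node $i\in V$ and $y_i$ to its copy. Let $B$ be the set of $\phi$-edges of this labeling. It consists of $E^\phi(\bu)$ and of $d(\bu,\by)$ pendant edges, so $|B|=h-1$.

\begin{lemma}\label{lm:lowerZ}
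For every pair $(a,b)$ and every sample $S$ of size $m$ labeled according to $\by$,
\[
\log\frac1{Z_{a,b}(S)}\le h+\sum_{e\in B}\log\frac1{p_e}+2\eta\,(3m+2K)~.
\]
\end{lemma}
\begin{proof}
Consider the event that $D$ contains all of $B$ and no edge of $E_S^+\setminus B$. The path between two labeled copies lies in $E_S^+$. On this event, two labeled copies are thus connected in $T^+-D$ exactly when they are connected in $T^+-B$. The latter forest has $h$ components, each with a constant label. Hence $s(D,S)\ge2^{-h}$.

The event has probability at least $\prod_{e\in B}p_e\prod_{e\in E_S^+}(1-p_e)$. We conclude by Lemma~\ref{lm:mass} and the inequality $1-p\ge2^{-2p}$, valid for $0\le p\le1/2$.
\end{proof}

\begin{proofof}{Theorem~\ref{th:ub}}
Write $k=\Phi(\bu)$, $\Psi=\Psi(\bu)$, $x=\Psi/h$, and $\rho=\log(2+x)$. Choose
\[
a=\lceil\log(k+1)\rceil~,\qquad b=\lfloor\rho\rfloor~.
\]
This pair occurs in $Z$, because $k+1\le n$, and $x\le\log n$ by~(\ref{eq:levelmax}). We have $a\le h$ and $k<K\le2h$. In particular, $\ell_K(e)\le\ell_k(e)$ for every $e\in E^\phi(\bu)$. By~(\ref{eq:p}),
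\begin{align*}
\sum_{e\in B}\log\frac1{p_e}
&\le(h-1)(b+4)+\Psi+2\sum_{e\in E^\phi(\bu)}\log\bigl(2+\ell_k(e)\bigr)\\
&\le(h-1)(b+4)+\Psi+2h\rho~.
\end{align*}
For the second inequality, add $h-k$ terms $\log(2+0)$ to the sum and use the concavity of the logarithm.

Let $S$ be the final sample, which has size $m$. By Lemma~\ref{lm:halve}, $2^{-a-b-1}Z_{a,b}(S)\le2^{-m}$. Lemma~\ref{lm:lowerZ} then gives
\[
m\le(a+b+1)+h+(h-1)(b+4)+\Psi+2h\rho+4\eta K+6\eta m~.
\]
The first three terms add up to $a-3+hb+5h\le h\rho+6h$. Since $\eta\le1/32$, we have $4\eta K\le h/4$. Since $b+1>\rho$, we have $6\eta<2^{-b-1}<1/(2+x)$. Therefore
\[
m\,\frac{1+x}{2+x}\le h\Bigl(x+3\rho+\frac{13}2\Bigr)~.
\]
Using $\rho\le1+x$, we obtain
\[
\frac mh\ \le\ x+3\rho+\frac{13}2+\frac{x+3\rho+13/2}{1+x}\ \le\ x+3\rho+\frac{13}2+\frac{4x+19/2}{1+x}\ \le\ x+3\rho+16~,
\]
which is the claimed bound.
\end{proofof}

\section*{Proof of Theorem~\ref{th:second}}
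Attach to the root $k$ descending lines, called legs, with $2^{2N}-2$ edges each. In each leg, the $j$-th edge from the root has weight $j$. For $N\le s\le2N-1$, block $s$ of a leg consists of the $2^s$ edges with $2^s-1\le j\le2^{s+1}-2$. An edge $e$ of weight $j$ in block $s$ has $\ell_k(e)=s$. Indeed, the legs witness that the level is at least $s$, and the tree has only $kj<k(2^{s+1}-1)$ edges of weight at most $j$.

The adversary labels the root $+1$ and cuts exactly one edge in each leg. The label of a node then tells whether the cut edge of its leg is above or below it. In each leg, a binary search on the nodes between consecutive blocks forces $\log N$ mistakes and selects a block $s$. A binary search inside that block forces $s$ more. In total there are $\Psi(\by)+k\log N$ mistakes, and $kN\le\Psi(\by)<2kN$. This proves the first claim.

If $k=1$ and the cut edge has weight $j$ and lies in block $s$, then $\by$ dominates $2(1+j)<2^{s+2}$ binary labelings. So $\opt(\by)\le s+1\le2N$, and the number of mistakes is at least $s+\log N\ge\opt(\by)+\log\opt(\by)-2$. \qed

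\section*{Proof of Theorem~\ref{th:comp}}
\textbf{Part (i).} Take the lines $L_e$ of Lemma~\ref{lm:alloc}, and let $c_e$ be the number of $\phi$-edges in $L_e$. Then $\sum_ec_e\le\Phi$. Removing these edges splits $L_e$ into a set $\scL_e$ of $c_e+1$ in-cluster lines. The union $\scL$ of the sets $\scL_e$ has at most $2\Phi$ members, and they are edge-disjoint. For $L\in\scL_e$, let $n_L$ be the number of edges of $L$ of weight at most $W_e$. Then $n_L\le|L|$ and $n_L\le W_eR^W_L\le\Phi^WR^W_L$. Moreover,
\[
2^{\ell(e)}\le1+c_e+\sum_{L\in\scL_e}n_L\le2^{c_e}\prod_{L\in\scL_e}(1+n_L)~.
\]
Taking logarithms and summing over $e$ gives the first inequality.

For the second, let $c'_e$ be the number of edges of $L_e$ in $E^\phi\cup E'$, and let $R_e$ be the total resistance of its other edges. Set $c'_e=R_e=0$ if $\ell(e)=0$. As before, $2^{\ell(e)}\le2^{c'_e}(1+\Phi^WR_e)$. Since $\sum_ec'_e\le\Phi+|E'|$ and $\sum_eR_e\le R$, the inequality follows by concavity.

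\medskip\noindent
\textbf{Part (ii).} Let $J\ge2$ and $k=3^J$. The line graph consists of $k$ consecutive segments, where segment $s$ joins a node $z_{s-1}$ to a node $z_s$. Each segment starts with one edge of weight $1$, followed by $J(3^J-1)$ edges of weight $J$. Thus $3^J\le n\le J9^J\le27^J$, and $J\le\log n\le5J$.

Let $\by$ be a binary labeling that cuts exactly the edges of weight $1$, so that $\Phi^W=k$. A labeling of weighted cutsize at most $k$ cuts at most $k/J$ edges of weight $J$. There are therefore at most $2\cdot2^k\cdot n^{k/J}$ such binary labelings, and $\OPT(k)\le1+6k\le7k$.

On a line graph, \shazoo\ predicts with the label of the revealed node closest in resistance distance~\cite{VCGZ}. Present $z_0,\dots,z_k$ first. For $0\le j\le J$, segment $s$ contains a node $x_j$ at resistance distance exactly $3^j$ from $z_{s-1}$, and $x_J=z_s$. All these nodes have the label opposite to that of $z_{s-1}$. Present $x_{J-1},x_{J-2},\dots,x_0$ in this order. When $x_j$ is presented, the nearest revealed nodes on its two sides are $z_{s-1}$, at distance $3^j$, and $x_{j+1}$, at distance $2\cdot3^j$. So \shazoo\ errs on $x_j$. Over all segments, it makes at least $kJ\ge\frac1{35}\OPT(k)\log n$ mistakes. \qed

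\section*{Proof of Theorem~\ref{th:graph}}
Let $e_1,\dots,e_{n-1}$ be the edges of $\Gamma$, with weights $\gamma_1\le\dots\le\gamma_{n-1}$. Write $M=\Phi^W(\by)$.

\medskip\noindent
\textbf{Lower bound.} Removing $e_1,\dots,e_{\kappa-1}$ splits $\Gamma$ into $\kappa$ components. An edge of $G$ joining two different components crosses the cut associated with at least one removed edge. Hence every binary labeling that is constant on the components has weighted cutsize at most $\gamma_1+\dots+\gamma_{\kappa-1}\le M$ in $G$. Presenting one node per component forces $\kappa$ mistakes.

\medskip\noindent
\textbf{Upper bound.} We use the fractional form of the tree packing theorem of Nash-Williams and Tutte \cite{NW61,Tut61}. If every cut of a weighted multigraph has weight at least $\gamma$, then there are spanning trees $T_j$ and coefficients $\lambda_j\ge0$ such that $\sum_j\lambda_j\ge\gamma/2$, and $\sum_{j:\,e\in T_j}\lambda_j\le W_e$ for every edge $e$. Such a packing, with polynomially many trees, can be computed in polynomial time~\cite{GM98}.

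For $s=1,\dots,n-1$, let $G_s$ be $G$ together with new edges $e_1,\dots,e_{s-1}$, each given weight $\gamma_s$. Every cut of $G_s$ has weight at least $\gamma_s$. Indeed, the cut separates the endpoints of some $e_i$. If $i<s$ it contains a new edge, and if $i\ge s$ its weight in $G$ is at least $\gamma_i\ge\gamma_s$.

The algorithm computes a packing in each $G_s$, and runs one instance of \alg, with unit weights, on each tree of each packing. Let $H$ be the number of instances, which is polynomial in $n$. Their predictions are combined by Weighted Majority~\cite{LW94}: all instances start with weight $1$, we predict a label of largest total weight, and we halve the weight of each instance that errs. On each mistake of the combination at least half of the weight is wrong, so the total weight is multiplied by at most $3/4$. If some instance makes $m^*$ mistakes, the combination therefore makes $\scO(m^*+\log H)$.

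If $\kappa=n$ the claimed bound is trivial. Otherwise $M<\gamma_1+\dots+\gamma_\kappa\le\kappa\gamma_\kappa$, so the $\phi$-edges of $\by$ in $G_\kappa$ have total weight less than $2\kappa\gamma_\kappa$. Let $k_j$ be the number of $\phi$-edges in the tree $T_j$ of the packing of $G_\kappa$. Then
\[
\sum_j\lambda_jk_j<2\kappa\gamma_\kappa\le4\kappa\sum_j\lambda_j~,
\]
so some tree has fewer than $4\kappa$ $\phi$-edges. By~(\ref{eq:levelmax}) and the monotonicity of $x\log(1+n/x)$, this tree has $\Psi\le4\kappa\log(1+n/\kappa)$. Theorem~\ref{th:ub} gives $m^*=\scO\bigl(\kappa\log(1+n/\kappa)\bigr)$. Finally, $\log H=\scO(\log n)$ and $\log n\le\kappa\log(1+n/\kappa)$. \qed

\end{document}
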